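\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\hE}{\widehat E}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\g{\gamma}
\def\th{\theta}
\def\e{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Spurious clusters in the Mean Field Games model for Bernoulli and categorical mixtures}
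\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Mean Field Games model for finite mixtures of Aquilanti, Cacace, Camilli and De Maio, clusters are populations of agents subject to an entropy penalization. We ask whether the penalization prevents the model from finding clusters in pure noise, and we show that there is a sharp transition in the rate $\frac1D\log N$, where $N$ is the size of the data set and $D$ its dimension. Below a critical rate the system has solutions with distinct populations. Above it, the populations coincide exactly in every solution. For uniform noise and a subexponential number of populations, the critical rate is the Shannon capacity of a symmetric channel determined by the penalization. If the number of populations is unrestricted, it is the R\'enyi capacity of order infinity of the same channel. We also compute the critical rate for independent biased pixels, and we find that it is discontinuous at zero bias.
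\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 62H30, 49N80, 60F10, 94A24}.

\section{Introduction}
A standard way to cluster a data set $x_1,\dots,x_N\in\{1,\dots,S\}^D$, for instance a collection of images with $D$ pixels and $S$ grey levels, is to fit a mixture
\begin{equation}\label{eq:mix}
\pi(x)=\sum_{k=1}^K\a_k\pi_k(x),\qquad \pi_k(x)=\prod_{d=1}^D\pi_k^d(x^d),
\end{equation}
and to read each component as a cluster (see \cite[Chapter 9]{bishop}). If the pixels are in fact independent, there is nothing to find and the components ought to coincide. The likelihood equations do not enforce this: however large the sample, they have, with high probability, solutions with distinct components (Remark \ref{rem:EM}).

Aquilanti, Cacace, Camilli and De Maio \cite{accd}, following their work \cite{accd0} on continuous data, replace the likelihood equations with a multi-population Mean Field Games (MFG) system of the type studied in \cite{gms}. For every population $k$ and pixel $d$, it reads
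\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{l}
V_k^d(i)=\displaystyle\min_{P_i}\sum_{j=1}^S P_{ij}\big(c(P_{ij})+\e\log P_{ij}+F(i,\th_k^d)+V_k^d(j)\big)-\lambda_k^d,\\[12pt]
\pi_k^d(i)=\sum_{j}P^{k,d}_{ji}\pi_k^d(j),\quad \pi_k^d\ge0,\quad\sum_i\pi_k^d(i)=1,\quad \sum_iV_k^d(i)=0,\\[6pt]
\a_k=\frac1N\sum_{n}\g_k(x_n),\qquad \a_k\th_k^d(i)=\frac1N\sum_{n}\g_k(x_n)[x_n^d=i].
\end{array}\right.
\end{equation}
The minimum is taken over probability vectors, the rows of $P^{k,d}$ are the minimizers, and $\g_k=\a_k\pi_k/\pi$ are the responsibilities. With a linear cost $c$, a quadratic cost $F$ and $\e=0$, one recovers the fixed points of the Expectation-Maximization (EM) algorithm. In \cite{accd}, the entropy term serves to keep the responsibilities well defined.

The entropy term also pulls the populations towards one another. In this paper we ask \emph{whether it prevents \eqref{eq:MFG} from finding clusters in pure noise}. We call a solution trivial if $\pi_1=\dots=\pi_K$. When the data have independent coordinates, any other solution describes spurious clusters.

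The answer is expressed in terms of a channel hidden in the system. A population whose data are all in the state $i$ puts a mass $w$ on $i$ and a mass $\d$ on each other state, where
\begin{equation}\label{eq:wd}
w+(S-1)\d=1,\qquad w-\d+\e\log(w/\d)=1.
\end{equation}
This symmetric channel has Shannon capacity $C$ and R\'enyi capacity of order infinity $C_\infty$ given by
\begin{equation}\label{eq:cap}
C=\log S+w\log w+(S-1)\d\log\d,\qquad C_\infty=\log(Sw)>C .
\end{equation}
We prove that, with probability tending to one as $D\to\infty$, spurious clusters exist if $\frac1D\log N$ stays below a critical rate, and every solution is trivial if it stays above. The critical rate is
\begin{itemize}
\item $C$ for uniform noise and $2\le K\le N^{o(1)}$ (Theorem \ref{thm:shannon});
\item $C_\infty$ for uniform noise and $K\ge N$ (Theorem \ref{thm:renyi});
\item an explicit exponent $R_*$ for binary pixels with arbitrary biases, not asymptotically all zero, and $2\le K\le N^{o(1)}$ (Theorem \ref{thm:bern}). When the bias vanishes, $R_*$ tends to $C_\infty$ and not to $C$.
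\end{itemize}
The first two results allow $\e$ to grow with $D$, so they also determine how much entropy a sample of a given size requires. For $S=2$ and $\log D\ll\log N\ll D$, the critical value of $\e$ is asymptotic to $\sqrt{D/(8\log N)}$ for few populations and to $D/(2\log N)$ for arbitrarily many.

Phase transitions in clustering go back to Rose, Gurewitz and Fox \cite{rgf}, who locate the temperature at which a single cluster loses its linear stability. Still and Bialek \cite{sb} argue that a finite sample limits the number of clusters which can be resolved. Our transitions are invisible to a local analysis, since on both sides of them the trivial solutions have no nontrivial solution nearby. Silva-S\'anchez and Lederman \cite{sl} and Lederman et al.\ \cite{lederman} show that almost every partition is a fixed point of $k$-means when the noise and the dimension are large enough in terms of $N$. These results give spurious solutions for small samples, but do not say when the last one disappears. At the other extreme, Xu, Fazel and Du \cite{xfd} prove that gradient EM with several components converges to a single Gaussian when the sample is infinite.

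Closest to our setting are the works of Lucibello and M\'ezard \cite{lm} on dense associative memories and of Biroli and M\'ezard \cite{bm} on kernel density estimators. They find, through the Random Energy Model, the rates $\frac1D\log N$ at which a sum over the data is dominated by a few terms. Our spurious solutions come from the same mechanism, a population which memorizes a data point. In \eqref{eq:MFG}, however, the populations compete for the data and their weights are unknowns, and most of our work goes into excluding \emph{all} nontrivial solutions, including those with very small weights or very many populations. Shannon capacity also appears in the work of Romanov, Bendory and Ordentlich \cite{rbo} on learning Gaussian mixtures. There the codewords are the true centres and the channel is the noise in the data; here the codewords are the data and the channel is created by the penalization. We know of no earlier threshold of this kind for \eqref{eq:MFG} or for a penalized EM algorithm.

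In Section \ref{sec:model} we reduce the MFG system to a fixed point problem and describe the noise. In Section \ref{sec:criteria} we give criteria for the presence and the absence of spurious clusters. They are applied to Bernoulli mixtures in Section \ref{sec:bern} and to categorical mixtures in Section \ref{sec:cat}. Section \ref{sec:examples} contains the critical values of $\e$ and some examples. Appendix \ref{sec:app} collects the properties of the one-population system.

\section{A short review of the MFG model and of the noise model}\label{sec:model}
In this section we fix the costs, the law of the data and the notation.

\subsection*{The reduced system}
Let $\cS=\{1,\dots,S\}$ with $S\ge2$, and let $\mS$ be the probability simplex of $\R^S$, with vertices $T_i$ and barycentre $u$. We take
\[
c(t)=-\tfrac12(1-t),\qquad F(i,\th)=\tfrac12|\th-T_i|^2 .
\]
For $S=2$, \eqref{eq:MFG} is then the Bernoulli system of \cite[Section 3]{accd}. (In \cite[Sections 4 and 5]{accd} the cost $F$ is written without the factor $\frac12$. The factor is needed to recover EM at $\e=0$.) By Lemma \ref{app:G}, for $\e>0$ the first two lines of \eqref{eq:MFG} amount to $\pi_k^d=G(\th_k^d)$, where, for $t\in\mS$, $G(t)$ is the unique positive $\mu\in\mS$ such that
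\begin{equation}\label{eq:G}
t=\mu+\e\eta(t),\qquad \eta(t)(i):=\log\mu(i)-\frac1S\sum_j\log\mu(j).
\end{equation}
Write $\pi_\th=\bigotimes_dG(\th^d)$ for $\th\in\mS^D$, $\chi_i^d(x)=[x^d=i]$ and $\hE\varphi=\frac1N\sum_n\varphi(x_n)$. Let $\Omega_K$ be the set of pairs $(\a,\th)$, with $\a$ a probability vector in $\R^K$ and $\th=(\th_1,\dots,\th_K)\in(\mS^D)^K$. Each pair defines a mixture \eqref{eq:mix}, with $\pi_k=\pi_{\th_k}$, and its responsibilities $\g_k$ on all of $\cS^D$. From now on, a mixture is always one of this form.

\begin{definition}
A solution of \eqref{eq:MFG} is a pair $(\a,\th)\in\Omega_K$ such that, for all $k,d,i$,
\begin{equation}\label{eq:fix}
\a_k=\hE\g_k>0,\qquad \a_k\th_k^d(i)=\hE[\g_k\chi_i^d].
\end{equation}
It is trivial if $\pi_1=\dots=\pi_K$.
\end{definition}
Trivial solutions always exist: let every $\th_k$ be the vector of the empirical marginals. A population can be split into two identical ones, so a nontrivial solution with $K$ populations gives one for every larger $K$.

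The vector $G(T_i)$ equals $w$ at $i$ and $\d$ elsewhere, with $w,\d$ as in \eqref{eq:wd}. We set $\ell=\log(w/\d)$ and $T_x=(T_{x^1},\dots,T_{x^D})$. A population fitted to the single point $x$ has distribution
\[
W(y|x):=\pi_{T_x}(y)=w^De^{-\ell\dist(x,y)},
\]
where $\dist$ is the Hamming distance. When $S=2$, we label the states $0,1$ and identify a probability vector with the mass it gives to $1$.

\subsection*{The noise}
The data $x_1,\dots,x_N$ are independent with law $Q=\bigotimes_dp^d$, and we consider two cases:
\begin{itemize}
\item[(B)] $S=2$ and $p^d\in[p_0,1-p_0]$ for all $d$;
\item[(U)] $S\ge2$ and $p^d=u$ for all $d$.
\end{itemize}
The numbers $S$, $p_0>0$ and $\e_0>0$ are fixed. The other parameters may depend on $D$, and we always assume that
\begin{equation}\label{eq:regime}
D\to\infty,\qquad \frac{\log N}{\log D}\to\infty,\qquad \e_0\le\e\le D .
\end{equation}
An event holds with high probability (w.h.p.) if its probability tends to one, and all inequalities are meant for large $D$. We write $E\varphi=\sum_x\varphi(x)Q(x)$, while $\PP$ and $\EE$ refer to the sample. The letter $A$ denotes a positive constant, which may change from line to line and depends only on fixed parameters. We put
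\[
\tau=D^{-3}.
\]
By \eqref{eq:regime}, fixed powers of $D$ and $\log N$ are $N^{o(1)}$. In particular, a fixed negative power of $N$ is smaller than any fixed power of $\tau$.

Let $p=(p^1,\dots,p^D)$ and $f_\th=\pi_\th/\pi_p$. Note that $\pi_p=Q$ in case (U). Lemma \ref{app:bounds} gives $\d\ge1/A$ and, for all $x\in\cS^D$ and $\th,\th'\in\mS^D$,
\begin{equation}\label{eq:lip}
\d^D\le\pi_\th(x)\le w^D,\qquad \Big|\log\frac{\pi_\th(x)}{\pi_{\th'}(x)}\Big|\le A\sqrt D\,|\th-\th'|\le AD|\th-\th'|_\infty .
\end{equation}
We use the inequalities of Hoeffding and Bernstein and their maximal versions (see \cite[Chapter 2]{blm}). Bernstein's inequality is needed in the form
\begin{equation}\label{eq:bernstein}
\PP\big(|\hE\varphi-E\varphi|>t\big)\le2\exp\Big(-\frac{Nt^2}{2M(E\varphi+t/3)}\Big)\qquad\text{for }0\le\varphi\le M .
\end{equation}
Union bounds are taken over the following nets.

\begin{lemma}\label{lem:net}
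For $K\le N$ there is $\Omega_K'\subset\Omega_K$, with $\log|\Omega'_K|\le KN^{o(1)}$, such that for every $(\a,\th)\in\Omega_K$ one can find $(\a',\th')\in\Omega'_K$ for which
\[
|\th-\th'|_\infty,\quad \sum_k|\g_k(x)-\g_k'(x)|,\quad \Big|\log\frac{\pi(x)}{\pi'(x)}\Big|,\quad \max_k|f_{\th_k}(x)-f_{\th_k'}(x)|
\]
are at most $AD/N^2$ for all $x$.
\end{lemma}
\begin{proof}
Take one point of $\Omega_K\subset[0,1]^{K(1+DS)}$ in each cell meeting it of a grid of side $h=\d^D/(KN^2)$. The logarithm of the number of cells is at most $AKD(D+\log N)$. Two points in the same cell satisfy $\sum_k|\a_k\pi_k(x)-\a_k'\pi_k'(x)|\le(K+AD)h$, and $\pi,\pi',\pi_p\ge\d^D$.
\end{proof}

\section{Criteria for the presence and the absence of spurious clusters}\label{sec:criteria}
In this section we treat cases (B) and (U) together. We first give a condition under which one population memorizes a data point and a second one takes all the others.

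\begin{proposition}\label{prop:exist}
W.h.p.\ the following holds. If there is an index $m$ such that
\begin{equation}\label{eq:memo}
\frac{w^D}{\pi_p(x_m)}\ge \frac N{\tau^{2}},\qquad \sum_{n\ne m}\frac{W(x_n|x_m)}{\pi_p(x_n)}\le N\tau^2,
\end{equation}
then \eqref{eq:MFG} has a nontrivial solution for every $K\ge2$.
\end{proposition}
\begin{proof}
It is enough to take $K=2$. W.h.p.\ $|\hE\chi_i^d-p^d(i)|\le\tau$ for all $d,i$. Let
\[
\cD=\Big\{z\in[0,1]^N:\ 1-z_m+\sum_{n\ne m}z_n\le\tau\Big\}.
\]
For $z\in\cD$, define $(\a,\th)$ by \eqref{eq:fix} with $z_n$ and $1-z_n$ in place of $\g_1(x_n)$ and $\g_2(x_n)$. Let $\Psi(z)_n$ be the responsibility $\g_1(x_n)$ of the resulting mixture. We have $\frac12\le N\a_1\le2$, $|\th_1-T_{x_m}|_\infty\le A\tau$ and $|\th_2-p|_\infty\le A\tau$. By \eqref{eq:lip}, $\g_1/\g_2$ is within a factor $A$ of $W(\cdot|x_m)/(N\pi_p)$. Hence \eqref{eq:memo} gives
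\[
1-\Psi(z)_m+\sum_{n\ne m}\Psi(z)_n\le A\tau^2\le\tau .
\]
By Brouwer's theorem the continuous map $\Psi:\cD\to\cD$ has a fixed point, which is a solution. It is nontrivial because $\g_1$ is not constant.
\end{proof}

To exclude nontrivial solutions, we associate with $(\a,\th)\in\Omega_K$ the quantities
\[
b=\sum_k\a_k|\th_k-p|^2,\qquad B(x)=\sum_k\g_k(x)|\th_k-p|^2 .
\]
We call $b$ the dispersion. At a solution, $\hE B=b$. The next lemma provides a test function whose empirical mean vanishes at every solution, while its mean under $Q$ controls $EB$.

\begin{lemma}\label{lem:test}
There are $\kappa\in[1/(AD),1]$ and functions $\psi^d:\mS\times\cS\to\R$ such that
\begin{itemize}
\item[(a)] $\sum_it(i)\psi^d(t,i)=0$ for all $t\in\mS$;
\item[(b)] $\psi^d(\cdot,i)$ is $A$-Lipschitz and vanishes at $p^d$;
\item[(c)] for every $K$ and every $(\a,\th)\in\Omega_K$, the function $g(x)=\sum_{k,d}\g_k(x)\psi^d(\th_k^d,x^d)$ satisfies $Eg\ge\kappa EB$.
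\end{itemize}
In case (U) we have moreover the pointwise inequality
\begin{equation}\label{eq:pointwise}
g\ge\kappa B-\cL\pi,\qquad \cL\pi(x):=\frac1S\sum_{d=1}^D\sum_{j=1}^{S}\log\frac{\pi(x)}{\pi(x+je_d)},
\end{equation}
where $x+je_d$ is obtained by adding $j$ modulo $S$ to $x^d$.
\end{lemma}
\begin{proof}
\textit{Case (U).} With $\mu=G(t)$ and $\eta=\eta(t)$, put
\[
q(t)=1-\sum_j\frac{t(j)}{S\mu(j)},\qquad \psi^d(t,i)=\frac1{S\mu(i)}-1+q(t).
\]
Then (a) is clear and (b) follows from Lemma \ref{app:bounds}. We use \eqref{eq:G}, $\sum_j\eta(j)=0$ and the inequality $|1/y-1/z|\ge|\log(y/z)|$ on $(0,1]$ to get
\[
q(t)=\frac{\e}{S^2}\sum_{i<j}\big(\eta(i)-\eta(j)\big)\Big(\frac1{\mu(j)}-\frac1{\mu(i)}\Big)\ge\frac\e S|\eta|^2\ge\kappa|t-u|^2,
\]
where $\kappa=\e/(S(1+\e)^2)$ and the last step is Lemma \ref{app:bounds}(ii). Since $y-1\ge\log y$,
\[
\sum_k\frac{\g_k(x)}{S\pi_k^d(x^d)}-1=\frac1S\sum_j\frac{\pi(x+je_d)}{\pi(x)}-1\ge\frac1S\sum_j\log\frac{\pi(x+je_d)}{\pi(x)} .
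\]
Summing over $d$ gives \eqref{eq:pointwise}. As $Q$ is translation invariant, $E\cL\pi=0$, and (c) follows.

\textit{Case (B).} Fix $d$ and write $p,\th_k$ for $p^d,\th_k^d$. Let $\xi=\logit G$, where $\logit t=\log\frac t{1-t}$, and let $\kappa_0=8\e/(1+2\e)$. By Lemma \ref{app:binary}, the function
\[
H(t)=(t-p)(\xi(t)-\xi(p))+\kappa_0(t-p)^2
\]
is convex on $[0,1]$ and $H(t)\le(t-p)(\logit t-\logit p)$. We set
\[
\psi^d(t,i)=(i-t)\big(\xi(t)-\xi(p)-H'(t)\big)=-(i-t)(t-p)\big(\xi'(t)+2\kappa_0\big),
\]
which satisfies (a) and (b).

Draw $X$ from $Q$, then draw an index $k$ with probabilities $\g_k(X)$, and denote the joint expectation by $\langle\cdot\rangle$. Let $Y$ collect the coordinates of $X$ other than $X^d$, and let $t$ be the conditional probability of $X^d=1$ given $(Y,k)$. By Bayes' formula,
\[
\logit t-\logit p=\log\frac{\g_k(1,Y)}{\g_k(0,Y)}=\xi(\th_k)-\log\frac{\pi(1,Y)}{\pi(0,Y)} .
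\]
The variable $X^d-p$ is orthogonal to every function of $Y$. Therefore
\begin{align*}
\big\langle(X^d-p)(\xi(\th_k)-\xi(p))\big\rangle&=\big\langle(t-p)(\logit t-\logit p)\big\rangle\ge\langle H(t)\rangle\\
&\ge\big\langle H(\th_k)+H'(\th_k)(X^d-\th_k)\big\rangle,
\end{align*}
where we conditioned on $(Y,k)$ in the first and the last step. Rearranging, we obtain $\langle\psi^d(\th_k,X^d)\rangle\ge\kappa_0\langle(\th_k-p)^2\rangle$. Summing over $d$ gives (c) with $\kappa=\kappa_0/4$.
\end{proof}

\begin{proposition}\label{prop:disp}
Let $K\le N$. W.h.p.\ every solution with $K$ populations satisfies $b\le KN^{-1+o(1)}$.
\end{proposition}
\begin{proof}
Fix $(\a,\th)\in\Omega_K$ and put $Y=g-\kappa B/2$. By (b) and the Cauchy--Schwarz inequality, $g^2\le ADB$. As $B\le2D$, we get $Y^2\le ADB$ and $|Y|\le AD$. By (c), $EY\ge\kappa EB/2$. Hence, for $r=1/(A'D^2)$ with $A'$ a large constant,
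\[
Ee^{-rY}\le1-rEY+r^2EY^2\le1,
\]
so that $\PP(\hE Y\le-t)\le e^{-rNt}$ for $t>0$. We choose $t=(\log|\Omega_K'|+D)/(rN)$ and take a union bound over $\Omega_K'$. Passing from a point of $\Omega_K$ to its approximation in $\Omega_K'$ changes $Y$ by at most $1/N$. Thus w.h.p.\ $\hE Y\ge-KN^{-1+o(1)}$ on all of $\Omega_K$. At a solution, (a) and \eqref{eq:fix} give $\hE g=0$, and so $\hE Y=-\kappa b/2$.
\end{proof}

A small dispersion says nothing, by itself, about populations of very small weight, and it does not make the others exactly equal. The next result deals with both points.

\begin{proposition}\label{prop:trivial}
Fix $s>0$ and let $1\le M\le N^{1-s}$. Assume that
\begin{align}
&\sup_{\th\in\mS^D}\pi_\th(f_\th>M)\le\tau&&\text{in case (U)},\label{eq:tailU}\\
&E\big[f^*\,[f^*>M]\big]=o(\tau),\quad\text{where } f^*=w^D/\pi_p,&&\text{in case (B)}.\label{eq:tailB}
\end{align}
Then w.h.p.\ every solution such that $bM\le N^{-s}$, with any number of populations, is trivial.
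\end{proposition}
\begin{proof}
Put $\bar f_\th=\min(f_\th,M)$. We work on the intersection of the following events, none of which involves $K$. First,
\begin{equation}\label{eq:ulln}
\big|(\hE-E)[\bar f_\th\chi_i^d]\big|\le\tau\big(1+E[\bar f_\th\chi_i^d]\big)\qquad\text{for all }\th\in\mS^D,\ d,\ i .
\end{equation}
This holds w.h.p.\ by Lemma \ref{lem:net} with $K=1$, since by \eqref{eq:bernstein} the inequality with $\tau/2$ fails for a given $(\th,d,i)$ with probability at most $2\exp(-N^s\tau^2/A)$. Second, by Hoeffding's inequality, w.h.p.
\begin{equation}\label{eq:pairs}
\big|(\hE-E)[\chi_i^d\chi_{i'}^{d'}]\big|\le\tau\qquad\text{for all }d,d',i,i'.
\end{equation}
Third, in case (B), w.h.p.\ $\hE[f^*[f^*>M]]\le\tau$ by Markov's inequality.

Consider a solution with $bM\le N^{-s}$, and write $f_k=f_{\th_k}$, $\bar f_k=\bar f_{\th_k}$ and $f=\pi/\pi_p$.

\textit{Step 1: $f$ is close to $1$ on most of the data.} We have $f=\sum_k\a_kf_k$ and $1/f=\sum_k\g_k/f_k$. Jensen's inequality and \eqref{eq:lip} give, on all of $\cS^D$,
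\begin{equation}\label{eq:jensen}
-A\sqrt{Db}\le\sum_k\a_k\log f_k\le\log f\le\sum_k\g_k\log f_k\le A\sqrt{DB}.
\end{equation}
Hence $f\ge e^{-\tau}$ everywhere. Since $\hE B=b$, the fraction of the data on which $f>e^\tau$ is at most $ADb/\tau^2\le\tau/M$.

\textit{Step 2: every population is close to $p$.} By \eqref{eq:fix}, $\th_k^d(i)=\hE[\chi_i^df_k/f]$. Step 1 then yields
\begin{equation}\label{eq:sandwich}
e^{-\tau}\big(\hE[\bar f_k\chi_i^d]-\tau\big)\le\th_k^d(i)\le e^\tau\hE[f_k\chi_i^d].
\end{equation}
The first inequality and \eqref{eq:ulln} imply $E[\bar f_k\chi_i^d]\le2$, so the error in \eqref{eq:ulln} is at most $3\tau$ for $\th=\th_k$.

In case (U), \eqref{eq:tailU} gives $E[\bar f_k\chi_i^d]\ge\pi_k^d(i)-\tau$. Hence $\th_k^d(i)\ge\pi_k^d(i)-A\tau$ for all $i$. Both vectors have sum one, so $\e|\eta(\th_k^d)|=|\th_k^d-\pi_k^d|\le A\tau$. By Lemma \ref{app:bounds}(ii), $|\th_k^d-u|\le A\tau$.

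In case (B), $0\le f_k-\bar f_k\le f^*[f^*>M]$, so \eqref{eq:sandwich} gives $|\th_k^d(i)-E[f_k\chi_i^d]|\le A\tau$. Summing over $i$, we get $|Ef_k-1|\le A\tau$. Thus $\th_k^d$ is within $A\tau$ of the $d$-th marginal $t$ of the product measure $f_kQ/Ef_k$. This marginal is given by $\logit t=\logit p^d+\xi(\th_k^d)-\xi(p^d)$, which is bounded by $A$ in absolute value. Consequently, by Lemma \ref{app:binary}(ii),
\[
\kappa_0|\th_k^d-p^d|\le|\logit\th_k^d-\logit t|\le A\tau .
\]
In both cases $|\th_k-p|_\infty\le A\tau$ for all $k$. By \eqref{eq:lip}, $|\log f_k|$ and $|\log f|$ are at most $AD\tau$ everywhere.

\textit{Step 3: populations close to $p$ coincide.} Fix $k,l$ and put
\[
v^d=\eta(\th_k^d)-\eta(\th_l^d),\qquad h=\sum_{d,i}v^d(i)\big(\chi_i^d-p^d(i)\big).
\]
Then $\pi_k$ is proportional to $e^h\pi_l$. Moreover $|h|\le AD\tau$, $Eh=0$ and $Eh^2\le|v|^2$. For a probability measure $\nu$ on $\cS^D$, let $\nu^t$ be the probability measure proportional to $e^{th}\nu$, so that
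\[
\int h\,d\nu^1-\int h\,d\nu=\int_0^1\Var_{\nu^t}(h)\,dt .
\]
We apply this first to the measure $\nu$ with density $f_l/f$ with respect to the empirical measure. The marginals of $\nu$ and $\nu^1$ are $\th_l$ and $\th_k$, and each $\nu^t$ has density at most $1+AD\tau$. With \eqref{eq:pairs}, we find
\[
(\th_k-\th_l)\cdot v\le(1+AD\tau)\hE h^2\le Eh^2+AD\tau|v|^2 .
\]
We apply it next to $\nu=\pi_l$, for which $\nu^t\ge(1-AD\tau)\pi_p$. This gives
\[
\sum_d(\pi_k^d-\pi_l^d)\cdot v^d\ge(1-AD\tau)\Var_{\pi_p}(h)\ge Eh^2-AD\tau|v|^2 .
\]
Here we used $\Var_{\pi_p}(h)\ge Eh^2$. This is an equality in case (U), and holds in case (B) because $G(p^d)$ lies between $\frac12$ and $p^d$. By \eqref{eq:G}, the left-hand sides of the last two displays differ by $\e|v|^2$. Hence $\e|v|^2\le AD^{-2}|v|^2$, which forces $v=0$ and $\pi_k=\pi_l$.
\end{proof}

\begin{remark}
Step 3 uses only \eqref{eq:pairs}. Throughout the regime \eqref{eq:regime}, therefore, w.h.p.\ no nontrivial solution has all its populations within $A\tau$ of $p$. Note also that the map $\Psi$ in the proof of Proposition \ref{prop:exist} is one iteration of the algorithm of \cite[Section 5]{accd}. Under \eqref{eq:memo}, that algorithm never leaves $\cD$ once it has entered it.
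\end{remark}

\section{Spurious clusters in Bernoulli mixture models}\label{sec:bern}
In this section we consider case (B) with $\e>0$ fixed. We assume that the empirical distribution of $p^1,\dots,p^D$ converges weakly to a probability measure $\varpi$ which is not the Dirac mass at $\frac12$. Fair pixels belong to case (U) and are treated in the next section. We define
\begin{gather*}
\Lambda(r)=\int\log\Big[t\Big(\frac w{G(t)}\Big)^r+(1-t)\Big(\frac w{1-G(t)}\Big)^r\Big]\,d\varpi(t),\\
R_*=\inf_{r>1}\frac{\Lambda(r)}{r-1}.
\end{gather*}
Thus $\Lambda(r)=\lim\frac1D\log E(f^*)^r$ for all $r\in\R$. Since $G$ maps $[p_0,1-p_0]$ into $(\d,w)$, we have $\Lambda(r)\ge r/A$ for $r\ge0$, and $0<R_*<\infty$.

\begin{theorem}\label{thm:bern}
Suppose that $\frac1D\log N\to R\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $R<R_*$, then w.h.p.\ \eqref{eq:MFG} has a nontrivial solution for every $K\ge2$.
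\item[(ii)] If $R>R_*+\limsup\frac1D\log K$, then w.h.p.\ every solution with $K$ populations is trivial.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{(i)} The memorized point will be a data point which is unlikely under $\pi_p$. The function $\Lambda$ is finite and differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} therefore gives, for $y<y'$,
\[
\liminf\frac1D\log Q(f^*>e^{Dy})\ge-I(y'),\qquad I(y):=\sup_{r\ge0}\big(ry-\Lambda(r)\big).
\]
Let $0<y<R_*$. Then $ry-\Lambda(r)<y$ for $0\le r\le1$, and $ry-\Lambda(r)\le y-(r-1)(R_*-y)$ for $r>1$. Hence the supremum is attained and $I(y)<y$. Being finite and convex on $(0,R_*)$, the function $I$ is continuous there. We can thus fix $R<y<y'$ with $I(y')<R$, and the set $\cO=\{f^*>e^{Dy}\}$ satisfies $NQ(\cO)\to\infty$. W.h.p.\ it contains a data point. Let $m$ be the first index with $x_m\in\cO$. The first condition in \eqref{eq:memo} holds because $y>R$.

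For the second condition, put $Z(x)=E[W(\cdot|x)/\pi_p]$ and fix $n$. If $m$ exists and differs from $n$, then $x_m$ is the first point in $\cO$ of the sample deprived of $x_n$. That point is independent of $x_n$ and, given that it exists, has law $Q(\cdot|\cO)$. Hence
\begin{equation}\label{eq:bulk}
\EE\Big[[m\text{ exists}]\sum_{n\ne m}\frac{W(x_n|x_m)}{\pi_p(x_n)}\Big]\le N\,E[Z\,|\,\cO].
\end{equation}
Exchange the labels $0,1$ where necessary, so that $p^d\ge\frac12$ for all $d$. Then $\pi_p$ is nondecreasing on $\{0,1\}^D$, and $\cO$ is a decreasing set. With $t=p^d$ and $\mu=G(t)\le t$, we have $Z(x)=\prod_dz^d(x^d)$, where
\[
z^d(1)=w\frac t\mu+\d\frac{1-t}{1-\mu}\ \ge\ z^d(0)=\d\frac t\mu+w\frac{1-t}{1-\mu}.
\]
Under a product measure, a nondecreasing and a nonincreasing function are nonpositively correlated (Harris' inequality, see \cite[Chapter 2]{blm}). Therefore
\[
E[Z\,|\,\cO]\le EZ=\prod_d\zeta(p^d),\qquad \zeta(t)=1-\frac{(t-\mu)\big(\mu-wt-\d(1-t)\big)}{\mu(1-\mu)} .
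\]
The function $wt+\d(1-t)$ is the chord of $G$ over $[\frac12,1]$, where $G$ is strictly concave by Lemma \ref{app:binary}(i). So $\zeta(\frac12)=1$ and $\zeta<1$ on $(\frac12,1)$. By the assumption on $\varpi$, a positive fraction of the $p^d$ stays away from $\frac12$, and $EZ$ is exponentially small in $D$. Markov's inequality and \eqref{eq:bulk} give the second condition in \eqref{eq:memo} w.h.p., and Proposition \ref{prop:exist} applies.

\textit{(ii)} Choose $r>1$ and $R'$ with $\Lambda(r)/(r-1)<R'<R-\limsup\frac1D\log K$, and let $M=e^{DR'}$. Then
\[
E\big[f^*[f^*>M]\big]\le M^{1-r}E(f^*)^r=\exp\big(D(\Lambda(r)-(r-1)R'+o(1))\big),
\]
which proves \eqref{eq:tailB}. Moreover $KM\le N^{1-2s}$ for some $s>0$. By Proposition \ref{prop:disp}, w.h.p.\ every solution has $bM\le N^{-s}$, and we conclude by Proposition \ref{prop:trivial}.
\end{proof}

\begin{remark}\label{rem:jump}
Let all the pixels have the same parameter $t\neq\frac12$. As $t\to\frac12$, $\Lambda(r)/r\to\log(2w)$ uniformly in $r>0$, hence $R_*\to C_\infty$. At $t=\frac12$ the critical rate is the smaller number $C$, by Theorem \ref{thm:shannon} below. The proof shows where the jump comes from. Any fixed bias makes $EZ$ exponentially small, so that the second condition in \eqref{eq:memo} costs nothing. For fair pixels $Z\equiv1$, and that condition decides the threshold.
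\end{remark}

\section{Spurious clusters in mixture models of categorical distributions}\label{sec:cat}
In this section we consider case (U), with any $S\ge2$ and in the whole regime \eqref{eq:regime}. We fix $s\in(0,1)$, and begin with a moderate number of populations.

\begin{theorem}\label{thm:shannon}
Let $C$ be as in \eqref{eq:cap}.
\begin{itemize}
\item[(i)] If $\log N\le(1-s)DC$, then w.h.p.\ \eqref{eq:MFG} has a nontrivial solution for every $K\ge2$.
\item[(ii)] If $DC+\log K\le(1-s)\log N$, then w.h.p.\ every solution with $K$ populations is trivial.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{(i)} We check \eqref{eq:memo} for $m=1$. The first condition holds since $(Sw)^D\ge e^{DC}\ge N^{1+s}$. For the second we use a fractional moment, as in the random coding bound \cite{gallager}. Condition on $x_1$ and let $\varphi=W(\cdot|x_1)/Q$. Under $W(\cdot|x_1)$, $\log\varphi$ is a sum of $D$ independent variables, each with mean $C$ and range of length $\ell$. Also $\ell^2\le AC$ by Lemma \ref{app:bounds}(iii). For $t\in(0,1)$, subadditivity of $y\mapsto y^{1-t}$ and Hoeffding's lemma give
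\[
\EE\Big(\frac1N\sum_{n\ge2}\varphi(x_n)\Big)^{1-t}\le N^tE\varphi^{1-t}\le N^te^{-tDC+t^2D\ell^2/8}\le e^{-(ts-At^2)DC}.
\]
For a small fixed $t$, this is at most $N^{-ts/2}$. By Markov's inequality the second condition holds w.h.p., and Proposition \ref{prop:exist} applies.

\textit{(ii)} Let $M=e^{DC}N^{s/2}$. Under $\pi_\th$, $\log f_\th$ is a sum of $D$ independent variables with ranges of length at most $\ell$. The mean of the $d$-th one is the relative entropy of $G(\th^d)$ with respect to $u$. It is at most $C$, by convexity and Lemma \ref{app:bounds}(i). Since $D\ell^2\le ADC\le A\log N$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\pi_\th(f_\th>M)\le\exp\Big(-\frac{s^2\log^2N}{2D\ell^2}\Big)\le N^{-s^2/A}\le\tau .
\end{equation}
Moreover $KM\le N^{1-s/2}$. By Proposition \ref{prop:disp}, w.h.p.\ every solution has $bM\le N^{-s/3}$, and we conclude by Proposition \ref{prop:trivial}.
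\end{proof}

We now remove the restriction on $K$. The nets of Lemma \ref{lem:net} are then too large. We show instead that a mixture cannot make effective use of many more than
\[
M_\infty=(Sw)^D=e^{DC_\infty}
\]
components. The inequality $\sum_x a(x)/(Za)(x)\le M_\infty$ in the next proof is a case of the maximum diversity theorem of Leinster and Meckes \cite{leinster}, and $M_\infty$ is the magnitude of the cube with the metric $\ell\dist$; we include a direct argument. A bound of the same form as \eqref{eq:sens} is known for differentially private channels \cite{alvim}. The second part of the proof is the sensitivity sampling of Langberg and Schulman \cite{ls}.

\begin{lemma}\label{lem:sparse}
Every mixture $\pi$ satisfies
\begin{equation}\label{eq:sens}
\sum_k\max_x\g_k(x)\le M_\infty .
\end{equation}
Consequently, for $h\in(0,\frac12)$ there is a mixture $\tilde\pi$ with at most $ADM_\infty/h^2$ components such that $|\log(\tilde\pi/\pi)|\le3h$ on $\cS^D$.
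\end{lemma}
\begin{proof}
Let $y_k$ be a maximum point of $\g_k$, and put
\[
a(x)=\sum_{k:\,y_k=x}\a_k\pi_k(x),\qquad Z(x,y)=e^{-\ell\dist(x,y)} .
\]
By Lemma \ref{app:bounds}(i), $\pi_k(x)\ge Z(x,y_k)\pi_k(y_k)$, and so $\pi\ge Za$. The sum in \eqref{eq:sens} equals $\sum_xa(x)/\pi(x)$, hence it is at most $\Phi(a):=\sum_xa(x)/(Za)(x)$.

The function $\Phi$ is homogeneous of degree zero. Let $a$ now be a probability vector which maximizes it. For $x$ in the support of $a$ the partial derivative vanishes, that is,
\[
\sum_y\frac{Z(x,y)a(y)}{(Za)(y)^2}=\frac1{(Za)(x)}=\sum_y\frac{Z(x,y)a(y)}{(Za)(x)^2}.
\]
Choose $x$ where $Za$ is largest on the support, and compare the two sums term by term. We find that $Za$ is constant on the support, and thus $\Phi(a)=1/(a\cdot Za)$. The matrix $Z$ is a tensor power of a positive definite matrix, and all its row sums equal $w^{-D}$. Hence $a\cdot Za$ is minimized by the uniform vector, where it equals $1/M_\infty$. This proves \eqref{eq:sens}.

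Draw $k_1,\dots,k_J$ independently, with probabilities $q_k$ proportional to $\max\g_k$, and let $\bar\pi=\frac1J\sum_j\a_{k_j}\pi_{k_j}/q_{k_j}$. For each $x$, the ratio $\bar\pi(x)/\pi(x)$ is an average of $J$ independent variables with mean one and values in $[0,M_\infty]$. By Bernstein's inequality it lies outside $[1-h,1+h]$ with probability at most $2e^{-Jh^2/(3M_\infty)}$. For some $J\le ADM_\infty/h^2$, this is less than $S^{-D}$. So there is a draw for which the ratio lies in $[1-h,1+h]$ for all $x$, and we let $\tilde\pi$ be the normalization of $\bar\pi$.
\end{proof}

\begin{theorem}\label{thm:renyi}
Let $C_\infty$ be as in \eqref{eq:cap}.
\begin{itemize}
\item[(i)] If $\log N\le(1-s)DC_\infty$, then w.h.p.\ \eqref{eq:MFG} has a solution with $K$ pairwise distinct populations, where $(1-o(1))N\le K\le N$. In particular, it has a nontrivial solution for every $K\ge N$.
\item[(ii)] If $DC_\infty\le(1-s)\log N$, then w.h.p.\ every solution is trivial, simultaneously for all $K$.
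\end{itemize}
\end{theorem}
\begin{proof}
\textit{(i)} We would like to give each data point its own population. Since some points may be very close to each other, we first merge them into small, well separated groups.

Put $\Delta(n,m)=\ell\dist(x_n,x_m)/\log N$, so that $W(x_n|x_m)=w^DN^{-\Delta(n,m)}$. For $n\ne m$,
\[
\EE\big[N^{-\Delta(n,m)}\,\big|\,x_n\big]=1/M_\infty\le N^{-1-s}.
\]
Join $n$ and $m$ by an edge if $\Delta(n,m)\le s/2$. Given $x_n$, this has probability at most $N^{-1-s/2}$. Hence w.h.p.\ all but $o(N)$ vertices are isolated. Fix an integer $L>2/s$. The expected number of trees on $L+1$ vertices in this graph is at most $AN^{L+1}N^{-L(1+s/2)}\to0$. So w.h.p.\ every connected component has at most $L$ vertices. Furthermore, w.h.p.
\begin{equation}\label{eq:far}
\sum_{m:\,\Delta(n,m)>s/2}N^{-\Delta(n,m)}\le N^{-s/3}\qquad\text{for all }n .
\end{equation}
Indeed, given $x_n$, the sum multiplied by $N^{s/2}$ is a sum of independent variables in $[0,1]$ with total mean at most one. Its exponential has mean at most $e^{2}$, so \eqref{eq:far} fails for a given $n$ with probability at most $\exp(2-N^{s/6})$.

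Let $a_j=\frac s2(8L)^{j-L}$ for $j=0,\dots,L$. In each component, the edges with $\Delta\le a_j$ define a partition into connected blocks. These $L+1$ partitions are nested and have at most $L$ blocks, so those of levels $j$ and $j+1$ agree for some $j<L$. We choose such a level in each component and obtain a partition $\Gamma_1,\dots,\Gamma_K$ of $\{1,\dots,N\}$, with $K\ge(1-o(1))N$.

Let $\omega_k$ be $\ell/\log N$ times the number of coordinates on which the points of $\Gamma_k$ do not all agree. Summing along a spanning tree of a block of level $j$, we get $\omega_k\le La_j=a_{j+1}/8\le s/16$. Let $m\in\Gamma_k$ and $n\in\Gamma_l$ with $k\ne l$. If the two blocks lie in the same component, then $\Delta(n,m)>a_{j+1}$, and so $\omega_k+\omega_l-\Delta(n,m)\le-a_0$. Otherwise, $m$ appears in the sum \eqref{eq:far}. Therefore, for all $l$ and $n\in\Gamma_l$,
\begin{equation}\label{eq:sep}
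\sum_{k\ne l}\sum_{m\in\Gamma_k}N^{\omega_k+\omega_l-\Delta(n,m)}\le LN^{-a_0}+N^{s/8-s/3}\le\tau^2 .
\end{equation}

Let $\cD$ be the compact convex set of the $N\times K$ stochastic matrices $z$ such that
\begin{equation}\label{eq:D}
\sum_{n\in\Gamma_k}(1-z_{nk})+\sum_{n\notin\Gamma_k}z_{nk}\le\tau\qquad\text{for all }k .
\end{equation}
For $z\in\cD$, define $(\a,\th)$ by \eqref{eq:fix} with $z_{nk}$ in place of $\g_k(x_n)$, and let $\Psi(z)$ be the matrix of the responsibilities of this mixture. We have $\frac12\le N\a_k\le L+1$. Each entry of $\th_k$ is within $A\tau$ of the corresponding entry of the average of the vectors $T_{x_m}$, $m\in\Gamma_k$. By \eqref{eq:lip} and Lemma \ref{app:bounds}(i), $\pi_k$ is within a factor $2N^{\omega_k}$ of $W(\cdot|x_m)$ for every $m\in\Gamma_k$. Hence, for $m\in\Gamma_k$ and $n\in\Gamma_l$ with $k\ne l$,
\[
\Psi(z)_{nk}\le\frac{\a_k\pi_k(x_n)}{\a_l\pi_l(x_n)}\le AN^{\omega_k+\omega_l-\Delta(n,m)} .
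\]
By \eqref{eq:sep} and the symmetry of $\Delta$, both sums in \eqref{eq:D}, computed for $\Psi(z)$, are at most $A\tau^2$. So $\Psi$ maps $\cD$ into itself, and Brouwer's theorem gives a solution. Its populations are pairwise distinct, because no two columns of a matrix in $\cD$ are proportional.

\textit{(ii)} We first show that w.h.p.\ every solution has $b\le\b_0:=N^{-1+s/4}$. Let $\cF$ be the set of the densities $f=\pi/Q$ of all mixtures. At a solution $\hE g=0$, so \eqref{eq:pointwise} gives
\begin{equation}\label{eq:bL}
\kappa b\le\hE\cL f .
\end{equation}
For each $d$ and $j$, the translated points $x_n+je_d$ are again independent with law $Q$. Hence, for any $\cG\subset\cF$,
\begin{equation}\label{eq:rho}
\EE\sup_{f\in\cG}|\hE\cL f|\le2D\rho(\cG),\qquad \rho(\cG):=\EE\sup_{f\in\cG}\big|(\hE-E)\log f\big| .
\end{equation}

\textit{Step 1: a global bound.} We apply Lemma \ref{lem:sparse} with $h=N^{-s/4}$. As $M_\infty\le N^{1-s}$, the approximating mixtures have at most $N^{1-s/2+o(1)}$ components. By Lemma \ref{lem:net}, the functions $\log f$, $f\in\cF$, are then approximated uniformly within $4h$ by a subfamily with at most $\exp(N^{1-s/2+o(1)})$ members. They are bounded by $AD$, so the maximal Hoeffding inequality gives $\rho(\cF)\le N^{-s/4+o(1)}$. By \eqref{eq:bL}, \eqref{eq:rho} and Markov's inequality, w.h.p.\ every solution has $b\le N^{-s/5}$. By \eqref{eq:jensen}, which holds for any mixture, it also has $f\ge\frac12$.

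\textit{Step 2: a local bound.} We localize in the manner of \cite{bbm}. Let $\cF_\b$ be the set of the densities $f\ge\frac12$ of mixtures with dispersion at most $\b$. Write $\hE_\sigma\varphi=\frac1N\sum_n\sigma_n\varphi(x_n)$, where the $\sigma_n$ are independent uniform signs. The logarithm is $2$-Lipschitz on $[\frac12,\infty)$ and vanishes at $1$. The symmetrization and contraction inequalities \cite[Chapter 11]{blm} thus give
\[
\rho(\cF_\b)\le8\,\EE\sup_{f\in\cF_\b}|\hE_\sigma(f-1)| .
\]
For $\th\in\mS^D$, put $v^d(i)=SG(\th^d)(i)-1$, so that $\sum_{d,i}|v^d(i)|\le A\sqrt D|\th-p|$. Taylor's formula for $t\mapsto\prod_d(1+tv^d(x^d))$ reads
\[
f_\th(x)-1=\sum_dv^d(x^d)+\int_0^1(1-t)\sum_{d\ne d'}v^d(x^d)v^{d'}(x^{d'})\prod_{j\ne d,d'}\big(1+tv^j(x^j)\big)\,dt .
\]
It follows that
\[
|\hE_\sigma(f_\th-1)|\le A\sqrt D\,|\th-p|\,\Xi_1+AD|\th-p|^2\,\Xi_2 .
\]
Here $\Xi_1=\max_{d,i}|\hE_\sigma\chi_i^d|$, and $\Xi_2$ is the supremum of $|\hE_\sigma[\chi_i^d\chi_{i'}^{d'}\varphi]|$ over all indices and all $\varphi(x)=\prod_jS\mu^j(x^j)$ with $\mu^j\in\mS$ and $|\mu^j|_\infty\le w$.

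Clearly $\EE\Xi_1\le DS/\sqrt N$. The functions $\varphi$ satisfy $0\le\varphi\le M_\infty$ and $E\varphi^2\le M_\infty$. A grid of side $S^{-D}/(DN)$ for the vectors $\mu^j$ approximates them uniformly within $1/N$ by a subfamily with at most $\exp(N^{o(1)})$ members. The maximal Bernstein inequality gives
\[
\EE\Xi_2\le N^{o(1)}\big(\sqrt{M_\infty/N}+M_\infty/N\big)\le N^{-s/2+o(1)} .
\]
We average over the components of $f\in\cF_\b$, using $\sum_k\a_k|\th_k-p|\le\sqrt\b$. Uniformly in $\b\ge\b_0$, we obtain
\[
\rho(\cF_\b)\le N^{o(1)}\big(\sqrt{\b/N}+\b N^{-s/2}\big)\le\b N^{-s/8+o(1)} .
\]
By \eqref{eq:bL}, \eqref{eq:rho} and Markov's inequality, a solution with $f\ge\frac12$ and $\b/2<b\le\b$ exists with probability at most $N^{-s/8+o(1)}$. We sum over the at most $A\log N$ values $\b=2^j\b_0\le2$. Together with Step 1, this shows that w.h.p.\ every solution has $b\le\b_0$.

\textit{Step 3: conclusion.} Let $M=e^{DC}N^{s/2}$. Since $C<C_\infty$, we have $M\le N^{1-s/2}$, the bound \eqref{eq:hoeff} holds, and $\b_0M\le N^{-s/4}$. Proposition \ref{prop:trivial} completes the proof.
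\end{proof}

\begin{remark}
For rates between $C$ and $C_\infty$, spurious clusters are a collective effect. No nontrivial solution has $N^{o(1)}$ populations, and yet there is a solution in which almost every data point is a cluster.
\end{remark}

\section{Critical penalization and examples}\label{sec:examples}
In applications $N$ and $D$ are given and $\e$ has to be chosen. We restate the results of Section \ref{sec:cat} from this point of view.

\begin{corollary}
Consider case (U), with \eqref{eq:regime} and $\log N=o(D)$. Define
\[
\e_*=\sqrt{\frac{(S-1)D}{2S^2\log N}}\quad\text{if }2\le K\le N^{o(1)},\qquad\quad \e_*=\frac{(S-1)D}{S\log N}\quad\text{if }K\ge N,
\]
and fix $s\in(0,1)$. If $\e\le(1-s)\e_*$, then w.h.p.\ \eqref{eq:MFG} has a nontrivial solution. If $\e\ge(1+s)\e_*$, then w.h.p.\ it has none.
\end{corollary}
\begin{proof}
We have $w=e^\ell/(e^\ell+S-1)$ and $\d=1/(e^\ell+S-1)$. By \eqref{eq:wd}, $\ell$ decreases with $\e$, hence so do $C$ and $C_\infty$. As $\e\to\infty$ we have $\e\ell\to1$, and expanding \eqref{eq:cap} in $\ell$ gives
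\[
C\sim\frac{S-1}{2S^2\e^2},\qquad C_\infty\sim\frac{S-1}{S\e}.
\]
Since $\e_*\to\infty$, the claim follows from Theorems \ref{thm:shannon} and \ref{thm:renyi}.
\end{proof}

For $S=2$, equations \eqref{eq:wd} and \eqref{eq:cap} give the following approximate values.
\begin{center}
\begin{tabular}{c|ccc}
$\e$&$\d$&$C$&$C_\infty$\\ \hline
$0.05$&$0.066$&$0.45$&$0.62$\\
$0.5$&$0.261$&$0.12$&$0.39$\\
$5$&$0.455$&$0.0041$&$0.087$
\end{tabular}
\end{center}
The MNIST database used in \cite{accd} has $N=60000$ and $D=784$, which is a rate of about $0.014$. For the value $\e=0.05$ chosen there, this is some thirty times smaller than $C$. Our results are asymptotic, but they suggest that at such sizes the mere existence of a solution with distinct populations is no evidence of structure in the data.

\begin{remark}\label{rem:EM}
There is no transition for $\e=0$. By the central limit theorem, w.h.p.\ the first two coordinates are not exactly independent under the empirical measure. There are then functions $a_1(x^1)$ and $a_2(x^2)$ with $\hE a_1=\hE a_2=0$ and $\hE[a_1a_2]>0$. Let $\hat\pi$ be the product of the empirical marginals, which is the product measure of largest likelihood. For small $t\neq0$, the average $\hat\pi(1+t^2a_1a_2)$ of the two product measures $\hat\pi(1\pm ta_1)(1\pm ta_2)$ has a larger likelihood. Hence a maximum likelihood mixture of two components, which is a fixed point of EM, has distinct components, however large $N$ is.
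\end{remark}

Three cases are not settled here. The regime \eqref{eq:regime} excludes samples of size polynomial in $D$. For uniform noise and $K=N^\vartheta$ with $0<\vartheta<1$, our theorems only place the transition between the rates $C$ and $\min\{C/(1-\vartheta),C_\infty\}$. Finally, for nonuniform noise we have found the critical rate only when $S=2$ and $K\le N^{o(1)}$.

\appendix
\section{The one-population stationary MFG system}\label{sec:app}
In this appendix we solve the first two lines of \eqref{eq:MFG} for a given $\th_k^d=t\in\mS$ and $\e\ge\e_0$, and we prove the properties of $G$ used above.

\begin{lemma}\label{app:G}
The first two lines of \eqref{eq:MFG} have a unique solution, and its distribution is the unique positive $\mu\in\mS$ satisfying \eqref{eq:G}.
\end{lemma}
\begin{proof}
The first equation shows that $V(i)-F(i,t)$ does not depend on $i$. With the normalization, this gives $V(i)=1/S-t(i)$, and the equation then holds for exactly one value of $\lambda$. Up to a constant, the function of the row $P_i=\mu$ to be minimized is
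\[
\tfrac12|\mu-t|^2+\e\sum_j\mu(j)\log\mu(j).
\]
It is strictly convex and independent of $i$. Its minimizer is positive, and is characterized by the fact that $\mu-t+\e\log\mu$ is a constant vector. Summing the components identifies the constant and gives \eqref{eq:G}. A stochastic matrix with all rows equal to $\mu$ has $\mu$ as its only invariant distribution.
\end{proof}

\begin{lemma}\label{app:bounds}
For $t,t'\in\mS$ we have
\begin{itemize}
\item[(i)] $1/A\le\d\le G(t)(i)\le w$ for all $i$; in particular, $G(t)$ is a convex combination of $G(T_1),\dots,G(T_S)$;
\item[(ii)] $|G(t)-G(t')|\le|t-t'|$ and $\e|\eta(t)-\eta(t')|\le|t-t'|\le(1+\e)|\eta(t)-\eta(t')|$;
\item[(iii)] $\ell^2\le AC$.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{(i)} By \eqref{eq:wd}, $\ell\le1/\e$, so $\d=we^{-\ell}\ge e^{-1/\e_0}/S$. Let $\phi(y)=y+\e\log y$, whose inverse is increasing and convex. Let $\mu=G(t)$, and let $y=\mu(j)$ be its smallest entry. By \eqref{eq:G}, the numbers $\phi(\mu(i))-\phi(y)=t(i)-t(j)$, $i\ne j$, are nonnegative and have sum at most one. By convexity,
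\[
1=\sum_i\mu(i)\le(S-1)y+\phi^{-1}(\phi(y)+1).
\]
The right-hand side increases with $y$ and equals one at $y=\d$. Hence all the entries of $\mu$ are at least $\d$, and therefore at most $w$. The weights of the convex combination are $(\mu(i)-\d)/(w-\d)$.

\textit{(ii)} The map $\eta\mapsto\mu$ is the gradient of $\log\sum_ie^{\eta(i)}$, whose Hessian lies between $0$ and the identity. Thus $(\mu-\mu')\cdot(\eta-\eta')\ge0$ and $|\mu-\mu'|\le|\eta-\eta'|$. The claim follows from $t-t'=\mu-\mu'+\e(\eta-\eta')$.

\textit{(iii)} Pinsker's inequality gives $C\ge2(w-1/S)^2\ge(w-\d)^2/2$, while $\ell\le(w-\d)/\d$.
\end{proof}

\begin{lemma}\label{app:binary}
Let $S=2$ and $\xi=\logit G$ on $[0,1]$. Then
\begin{itemize}
\item[(i)] $G$ is strictly increasing, it is strictly concave on $[\frac12,1]$, and $G(t)$ lies strictly between $\frac12$ and $t$ for $t\ne\frac12$; moreover $|\xi|,|\xi'|,|\xi''|\le A$;
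\item[(ii)] $(\logit-\xi)'\ge\kappa_0=8\e/(1+2\e)$ on $(0,1)$;
\item[(iii)] for every $p\in[0,1]$, the function $t\mapsto(t-p)(\xi(t)-\xi(p))$ is convex on $[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
With $\mu=G(t)$ and $v=\mu(1-\mu)$, equation \eqref{eq:G} reads $t=\mu+\frac\e2\xi$. Differentiating, we find
\[
G'=\frac v{v+\e/2},\qquad \xi'=\frac1{v+\e/2},\qquad \xi''=-\frac{(1-2\mu)v}{(v+\e/2)^3}.
\]
Together with $|\xi|\le\ell$, this gives (i). Since $t(1-t)\le v\le\frac14$,
\[
(\logit-\xi)'\ge\frac1v-\frac1{v+\e/2}\ge\kappa_0,
\]
which is (ii). The second derivative of the function in (iii) is $2\xi'+(t-p)\xi''$, so it suffices to show that $(t-p)(1-2\mu)\le v$. If $t\le\frac12$, then $t\le\mu\le\frac12$, and the left-hand side is at most $\mu(1-2\mu)\le v$. The case $t\ge\frac12$ is symmetric.
\end{proof}

\end{document}
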